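\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nk}{N_{\mathrm{known}}}
\newcommand{\Nun}{N_{\mathrm{unknown}}}

\title{Objective-Wise Backtracking and the Price of Unknown\\ Lipschitz Constants in Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the cost of not knowing the Lipschitz constants $L_1,\dots,L_m$ of the gradients in convex composite multiobjective optimization. The task is to find a point that is no worse than the starting point in any objective and has merit value at most $\eps$, given a radius $D$ within which every such improvement can be realized. Cost is the number of evaluations of individual objectives, in the worst case over all dimensions. Put $E_i=L_iD^2/\eps$. We give an accelerated backtracking method that knows no $L_i$ and computes the $i$th gradient only $1+O(\sqrt{E_i})$ times, for all $i$ at once. Its tests, however, use many function values. Suppose that these are counted too, and that $\max_iE_i$ exceeds an absolute constant. Then the deterministic complexity is, up to a factor $O(\log m)$, equal to $m+\sum_i\sqrt{E_i}$ for known constants and to $mH+\sum_i\sqrt{E_i}$ for unknown constants. Here $H$ is the largest $k$ such that $k$ objectives have $E_i\ge k^3$. The largest ratio between the two complexities is $\Theta(m^{2/5})$. Thus unknown Lipschitz constants, which are essentially free for one objective, have a polynomial price for many.
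\end{abstract}

\section{Introduction}\label{sec:intro}

The objectives of a practical multiobjective problem often come from different sources. Some are nearly linear, others are sharply curved, and the user rarely knows which are which. One would like an algorithm to find this out and to spend on each objective only the effort that this objective requires.

We study this question for the composite problem
\begin{equation}\label{mop}
(\mathrm{MOP})\qquad \min_{x\in\R^n}F(x)=\bigl(f_1(x)+g_1(x),\dots,f_m(x)+g_m(x)\bigr)^T,\qquad m\ge2 .
\end{equation}
All $f_i,g_i:\R^n\to\R$ are convex. The $g_i$ are given explicitly, and each $f_i$ is a black box with an $L_i$-Lipschitz gradient.

The steepest descent method \cite{FS} and the proximal gradient method \cite{TFY19} solve such problems without preassigned weights. Tanabe, Fukuda and Yamashita \cite{TFY23} extended FISTA \cite{BT} to \eqref{mop}. Their iterates satisfy $F(x_k)\le F(x_0)$, and the merit function $u_0$ decreases at the rate $O(LD^2/k^2)$. Here $L=\max_iL_i$, and $D$ is the radius in Assumption~\ref{ass} below. Huang, Chen and Tang \cite{HCT} addressed the case of unknown $L$ by adapting the backtracking rule of Scheinberg, Goldfarb and Bai \cite{SGB}. Other multiobjective methods that need no Lipschitz constant appear in \cite{Jiang,MIY}, and rescalings of the individual objectives in \cite{CTY}. Lower bounds for Pareto stationarity are given in \cite{Sampaio}.

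However, the methods above evaluate every objective in every iteration. In \cite{HCT}, each trial point is tested against all $m$ objectives, and one failed inequality causes all $m$ gradients to be recomputed. The resulting bound for accuracy $\eps$ is $O(m\sqrt{LD^2/\eps})$ evaluations, even if only one objective is curved. For a sum of functions with known constants, sliding methods evaluate the summands at different frequencies \cite{LO,KB}. For a single objective, backtracking makes knowledge of the constant essentially unnecessary \cite{BT,Nes15}. Together these facts suggest that about $m+\sum_i\sqrt{L_iD^2/\eps}$ evaluations should suffice for \eqref{mop}, whether or not the constants are known.

We show that this is true for gradients, but false once the function values used in the tests are counted. To state the results, put $E_i=L_iD^2/\eps$, let $E_{(1)}\ge\dots\ge E_{(m)}$ be these numbers in decreasing order, and define
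\begin{equation}\label{SWH}
S=\sum_{i=1}^m\sqrt{E_i},\qquad W=\max_k k\sqrt{E_{(k)}},\qquad H=\max\{k: E_{(k)}\ge k^3\},
\end{equation}
with $H=0$ if no such $k$ exists. Note that $W\le S\le(1+\ln m)W$. The task throughout is the one addressed in \cite{TFY23,HCT}: find $x$ with $F(x)\le F(x_0)$ and $u_0(x)\le\eps$. We take $D$ and $\eps$ as given. The contributions are as follows.
\begin{itemize}
\item We give a backtracking method in which a failed test refreshes only the objective that failed. Without knowing any $L_i$, it computes $\nabla f_i$ at most $1+O(\sqrt{E_i})$ times, for all $i$ simultaneously. If the $L_i$ are known, the tests can be omitted, and $O(1+\sqrt{E_i})$ values of $f_i$ suffice as well (Theorem~\ref{th:grad}).
\item We give a second method that tests most objectives rarely and tolerates moderate failures. Without knowing any $L_i$, it uses $O(m(1+H)\log m+S)$ values and gradients in total (Theorem~\ref{th:total}).
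\item For $E_{(1)}\ge2^{16}$ and large dimension, we prove that deterministic methods need $\Omega(m+W)$ evaluations with known constants and $\Omega(mH+W)$ with unknown constants. This determines both complexities within a factor $O(\log m)$ for every such list of constants. Their largest ratio is $\Theta(m^{2/5})$, with no logarithmic gap (Theorem~\ref{th:main}). If all $L_i$ are positive and $H\ge256$, the bound $\Omega(mH)$ holds for randomized methods too (Theorem~\ref{th:rand}).
\end{itemize}

Several ingredients are borrowed. Our methods are level methods \cite{LNN} with a fixed projection center \cite{BN}, accelerated by averaging as in Lan \cite{Lan}. Comparisons between non-adjacent projections are also used by Lin and Zhang \cite{LZ}. The lower bounds adapt the resisting oracle of Woodworth and Srebro \cite{WS} and the randomly ordered chain of Carmon, Jambulapati, Jin and Sidford \cite{CJJS21}. The latter authors found a cube-root term in the complexity of minimizing a maximum of functions with a common smoothness constant; see also \cite{CJJS24}. The new points are the objective-wise schedule, the tolerant test, and the identification of $mH$ as the cost of not knowing the constants.

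Section~\ref{sec:prelim} fixes the notation and the oracle model. Section~\ref{sec:alg} presents the algorithms, and Section~\ref{sec:rate} bounds their cost. Section~\ref{sec:lower} proves the lower bounds and the main theorem. Section~\ref{sec:concl} concludes.

\section{Preliminary Results}\label{sec:prelim}

Norms are Euclidean, inequalities between vectors are componentwise, and $[m]=\{1,\dots,m\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. We translate the starting point to $x_0=0$ and write $X=\{x:\|x\|\le D\}$.

\begin{assumption}\label{ass}
For every $x$ with $F(x)\le F(0)$ there is $z\in X$ with $F(z)\le F(x)$.
\end{assumption}

The level-set assumption of \cite{TFY23,HCT}, with constant $R$, implies Assumption~\ref{ass} with $D^2=R$. The merit function of \cite{TFY24} is
\[
u_0(x)=\sup_{z\in\R^n}\min_{i\in[m]}\,[F_i(x)-F_i(z)].
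\]
It is nonnegative and vanishes exactly at the weakly Pareto optimal points. We call $x$ an \emph{$\eps$-solution} if
\begin{equation}\label{task}
F(x)\le F(0)\qquad\text{and}\qquad u_0(x)\le\eps .
\end{equation}
Let $\Phi(x)=\max_i[F_i(x)-F_i(0)]$ and $\Phi^*=\min_X\Phi$.

\begin{lemma}\label{lem:phi}
Under Assumption~\ref{ass}, every $x$ with $\Phi(x)\le\min\{0,\Phi^*+\eps\}$ is an $\eps$-solution.
\end{lemma}

\begin{proof}
The inequality $\Phi(x)\le0$ means $F(x)\le F(0)$. Assumption~\ref{ass} gives $\Phi^*=\inf_{\R^n}\Phi$. Given $z$, let $i$ attain the maximum in $\Phi(z)$. Then $F_i(x)-F_i(z)\le\Phi(x)-\Phi(z)\le\eps$.
\end{proof}

A \emph{query} is a pair $(i,x)\in[m]\times\R^n$, and its answer is $(f_i(x),\nabla f_i(x))$. Asking for the value alone also counts as a query. A method knows $n,m,D,\eps$ and the $g_i$, and its other computations are not charged.

Fix $m,D,\eps$ and a list $\mathbf L=(L_1,\dots,L_m)$ of nonnegative numbers. Let $\Nk(\mathbf L)$ be the least $N$ with the following property: in every dimension, some deterministic method finds an $\eps$-solution with at most $N$ queries whenever Assumption~\ref{ass} holds and each $f_i$ is $L_i$-smooth. Define $\Nun(\mathbf L)$ in the same way, except that $f_i$ is $L_{\tau(i)}$-smooth for an undisclosed permutation $\tau$. Thus our lower bounds on $\Nun$ allow a method to know the whole list of constants, though not their owners. Our upper bounds on $\Nun$ use no information about the list.

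\section{Accelerated level methods with objective-wise backtracking}\label{sec:alg}

\subsection{Reduction to level problems}

For a level $c\in\R$ and a tolerance $\delta>0$, put
\[
h_i(x)=F_i(x)-F_i(0)-c,\qquad \kappa_i=\sqrt{2L_iD^2/\delta}.
\]
To \emph{solve the level problem} $(c,\delta)$ means either to find $x$ with $\max_ih_i(x)\le6\delta$, or to conclude correctly that $\Phi^*>c$.

All our methods share the following outer loop. Query every objective at $0$ and store the answers. Let $\underline\Phi$ be the minimum over $u\in X$ of
\[
\max_i\bigl[\ip{\nabla f_i(0)}{u}+g_i(u)-g_i(0)\bigr],
\]
and evaluate $\Phi$ at a minimizer. Let $\bar x$ be this minimizer or $0$, whichever has the smaller value of $\Phi$, and put $\overline\Phi=\Phi(\bar x)$. While $\Delta:=\overline\Phi-\underline\Phi>\eps$, perform a \emph{phase}:
\begin{itemize}
\item solve the level problem with $c=\underline\Phi+\Delta/2$ and $\delta=\Delta/24$;
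\item if a point $x$ is found, set $\bar x\leftarrow x$ and $\overline\Phi\leftarrow c+6\delta$; otherwise set $\underline\Phi\leftarrow c$.
\end{itemize}
Finally return $\bar x$.

\begin{lemma}\label{lem:outer}
Under Assumption~\ref{ass}, the outer loop returns an $\eps$-solution after $O(\log(2+E_{(1)}))$ phases. Number the phases backwards, so that the last one is $s=0$. Then the value of $\kappa_i$ in phase $s$ satisfies
\begin{equation}\label{geom}
\kappa_{i,s}\le(3/4)^{s/2}\sqrt{48E_i},\qquad\text{and hence}\qquad \sum_s\kappa_{i,s}\le52\sqrt{E_i}.
\end{equation}
\end{lemma}

\begin{proof}
The relations $\underline\Phi\le\Phi^*$ and $\Phi(\bar x)\le\overline\Phi\le0$ hold initially and are preserved, so Lemma~\ref{lem:phi} applies at termination. Initially $\Delta\le\max_iL_iD^2/2$ by the descent lemma. Each phase multiplies $\Delta$ by $1/2$ or $3/4$. Hence phase $s$ starts with $\Delta>(4/3)^s\eps$, which gives the remaining claims.
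\end{proof}

\subsection{Cuts and moves}

Fix a level problem. A query of $f_i$ at $y$ yields the convex model
\[
\ell_i(u;y)=f_i(y)+\ip{\nabla f_i(y)}{u-y}+g_i(u)-F_i(0)-c,
\]
which satisfies
\begin{equation}\label{model}
\ell_i(u;y)\le h_i(u)\le\ell_i(u;y)+\tfrac{L_i}{2}\|u-y\|^2 .
\end{equation}
We maintain a closed convex set $Q$, initially $X$, and its point $z$ of least norm. The operation $\textsc{Cut}(i,y)$ replaces $Q$ by $\{u\in Q:\ell_i(u;y)\le0\}$ and recomputes $z$. By \eqref{model}, $Q$ always contains $\{u\in X:\Phi(u)\le c\}$. \emph{If $Q$ becomes empty, the running algorithm stops and concludes that $\Phi^*>c$.}

Cuts are never removed during a run. So if $z'$ is any later value of $z$, then $\ip{z}{z'-z}\ge0$, that is,
\begin{equation}\label{nested}
\|z'-z\|^2\le\|z'\|^2-\|z\|^2 .
\end{equation}
In particular $\|z\|^2$ is nondecreasing, and it never exceeds $D^2$. Inequality \eqref{nested} holds however many cuts separate $z$ from $z'$. This is what allows each objective to have its own time scale.

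We also maintain a time $t\ge0$ and a point $x$. A \emph{move towards $z$} replaces $(t,x)$ by $(t',M(t,x,z;t'))$, where $t'>t$ and
\[
M(t,x,z;t')=\frac{t^2x+(t'^2-t^2)z}{t'^2}.
\]
A succession of moves towards several points equals one move towards a convex combination of them.

\subsection{Objective-wise backtracking}

In Algorithm~\ref{alg1}, objective $i$ has its own step $\eta_i$. It is linearized at the point that $x$ would reach after time $\eta_i$ if $z$ stayed fixed. It is linearized again only when that time has passed, when $z$ has moved too far, or when its own test fails.

\begin{algorithm}[H]
\caption{Objective-wise backtracking for the level problem $(c,\delta)$}\label{alg1}
\begin{algorithmic}[1]
\State $t\leftarrow0$, $x\leftarrow0$, $Q\leftarrow X$.
\State For each $i$: $\eta_i\leftarrow1$, $t_i\leftarrow0$, $z_i\leftarrow0$, and $\textsc{Cut}(i,0)$ using the stored answer.
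\While{$t<1$}
  \If{some $i$ has $t=t_i+\eta_i$ or $\|z\|^2>\|z_i\|^2+\eta_iD^2$}
     \State $\textsc{Refresh}(i)$ for one such $i$.
  \Else
     \State $t'\leftarrow\min\{1,\min_i(t_i+\eta_i)\}$ and $x'\leftarrow M(t,x,z;t')$.
     \If{$t'h_i(x')\le\delta$ for all $i$}
        \State $(t,x)\leftarrow(t',x')$.
     \Else
        \State Choose a failing $i$, set $\eta_i\leftarrow\eta_i/2$, and $\textsc{Refresh}(i)$.
     \EndIf
  \EndIf
\EndWhile
\State \Return $x$.
\Statex $\textsc{Refresh}(i)$: set $t_i\leftarrow t$ and $z_i\leftarrow z$; then $\textsc{Cut}(i,M(t,x,z;t+\eta_i))$.
\end{algorithmic}
\end{algorithm}

When the constants are known, we start with $\eta_i=1/\max\{1,\kappa_i\}$ and accept every trial point without testing it. We call this the \emph{test-free version}.

\subsection{Rare and tolerant tests}

Algorithm~\ref{alg1} evaluates all $m$ functions at every trial point. Algorithm~\ref{alg2} tests an objective only at the end of its own step, which has length $2^{-d_i}/K$. Here $K$ is a positive integer and $d_i$ is the \emph{depth} of objective $i$.

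A failure is now noticed late, and undoing the step wastes the work done on the other objectives. We therefore use two thresholds. A moderate failure halves the future steps of the objective, but the current step is kept. Only a failure that is $K$ times larger undoes the step.

\begin{algorithm}[H]
\caption{Tolerant backtracking for the level problem $(c,\delta)$, with parameter $K$}\label{alg2}
Set $t\leftarrow0$, $x\leftarrow0$, $Q\leftarrow X$ and $d_i\leftarrow0$ for all $i$. Call $\textsc{Block}(0)$ $4K$ times. Return $x$ if $t\ge1$; otherwise report failure.

\smallskip
$\textsc{Block}(j)$, in which $\eta,I,y,t^-,x^-,z^-$ and $e_i$ are local variables:
\begin{algorithmic}[1]
\State $\eta\leftarrow2^{-j}/K$, \ $I\leftarrow\{i:d_i=j\}$, \ $(t^-,x^-,z^-)\leftarrow(t,x,z)$, \ $y\leftarrow M(t,x,z;t+\eta)$.
\State $\textsc{Cut}(i,y)$ for each $i\in I$.
\State If some $d_i>j$, call $\textsc{Block}(j+1)$ twice. Otherwise $(t,x)\leftarrow(t+\eta,M(t,x,z;t+\eta))$.
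\State If $\|z\|^2>\|z^-\|^2+\eta D^2$, restore $(t,x)\leftarrow(t^-,x^-)$ and end this call.
\State For each $i\in I$, compute $e_i=t^2h_i(x)-(t^-)^2h_i(x^-)$. If $e_i>\delta\eta$, set $d_i\leftarrow j+1$.
\State If $e_i>K\delta\eta$ for some $i\in I$, restore $(t,x)\leftarrow(t^-,x^-)$.
\end{algorithmic}
\end{algorithm}

A restoration changes only $t$ and $x$; the cuts and the depths are kept. To choose $K$, we run Algorithm~\ref{alg2} from scratch with $K=1,2,4,\dots$ until the level problem is solved. A run is abandoned if it asks for more than $24mK$ queries. We call this \emph{Algorithm~\ref{alg2} with doubling}.

\section{Convergence Rate}\label{sec:rate}

Both algorithms rest on one estimate, in which the other objectives do not appear.

\begin{lemma}\label{lem:key}
Let $t\ge0$, $\eta>0$ and $y=M(t,x,z;t+\eta)$. Suppose that $(t',x')$, with $t'\le t+\eta$, arises from $(t,x)$ by moves towards points $u$ that satisfy
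\begin{equation}\label{adm}
\ell_i(u;y)\le0\qquad\text{and}\qquad\|u-z\|^2\le\eta D^2 .
\end{equation}
Then
\[
t'^2h_i(x')-t^2h_i(x)\le\delta\,(\kappa_i\eta)^2\,(t'-t).
\]
\end{lemma}

\begin{proof}
We may assume $t'>t$. The conditions \eqref{adm} are convex in $u$, so $x'=M(t,x,u;t')$ for a single $u$ that satisfies them. Put $T=t+\eta$, $A=T^2-t^2\le2T\eta$ and $w=M(t,x,u;T)$. Then
\[
\|w-y\|=\frac{A}{T^2}\|u-z\|\le\frac{2\eta^{3/2}D}{T}.
\]
By \eqref{model} and the convexity of $\ell_i(\cdot\,;y)$,
\begin{equation}\label{full}
T^2h_i(w)\le t^2\ell_i(x;y)+A\,\ell_i(u;y)+\frac{L_i}{2}T^2\|w-y\|^2\le t^2h_i(x)+2L_iD^2\eta^3 .
\end{equation}
Let $\theta=(t'^2-t^2)/A$, so that $0<\theta\le(t'-t)/\eta\le1$. We have
\[
t'^2=(1-\theta)t^2+\theta T^2,\qquad t'^2x'=(1-\theta)t^2x+\theta T^2w .
\]
The convexity of $h_i$ and \eqref{full} now give $t'^2h_i(x')\le t^2h_i(x)+2\theta L_iD^2\eta^3$. Since $2L_iD^2=\delta\kappa_i^2$, the claim follows.
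\end{proof}

\begin{theorem}\label{th:grad}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] The outer loop with Algorithm~\ref{alg1} uses no Lipschitz constant and returns an $\eps$-solution. For every $i$, it computes $\nabla f_i$ at most $1+312\sqrt{E_i}$ times.
\item[(ii)] If the $L_i$ are known, the outer loop with the test-free version returns an $\eps$-solution. For every $i$, it makes at most $2+104\sqrt{E_i}$ queries to $f_i$, function values included.
\end{itemize}
\end{theorem}

\begin{proof}
Consider one phase. The test maintains the invariant $t^2h_i(x)\le\delta t$ for all $i$. So a returned point, which has $t=1$, satisfies $\max_ih_i(x)\le\delta$.

The initial cut of objective $i$ has the form of a refresh with $t_i=0$ and $z_i=0$, because $M(0,0,0;\eta_i)=0$. Consider a trial point. All accepted moves since the last refresh of $i$, and the trial move, are directed towards points that satisfy the cut of that refresh. By line~4 and \eqref{nested}, these points lie within $\sqrt{\eta_i}\,D$ of $z_i$. Lemma~\ref{lem:key} and the invariant at time $t_i$ give
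\begin{equation}\label{pass}
t'^2h_i(x')\le\delta t_i+\delta(\kappa_i\eta_i)^2(t'-t_i).
\end{equation}
Thus objective $i$ passes its test whenever $\kappa_i\eta_i\le1$.

If $\kappa_i\le1$, then $\eta_i$ stays equal to $1$. Neither condition in line~4 ever holds for $i$, so $i$ is never refreshed. If $\kappa_i>1$, then $\eta_i\ge1/(2\kappa_i)$ throughout, and there are three kinds of refresh of $i$.
\begin{itemize}
\item A refresh caused by $t=t_i+\eta_i$ increases $t_i\in[0,1]$ by at least $1/(2\kappa_i)$.
\item A refresh caused by the motion of $z$ increases $\|z_i\|^2\in[0,D^2]$ by at least $D^2/(2\kappa_i)$.
\item A refresh caused by a failed test halves $\eta_i$. This happens at most $\log_2(2\kappa_i)$ times.
\end{itemize}
Each kind occurs at most $2\kappa_i$ times, so there are at most $6\kappa_i$ refreshes. Every accepted move is followed by a refresh or by termination, so the phase is finite. Summing over the phases with \eqref{geom} proves (i).

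In the test-free version $\kappa_i\eta_i\le1$ always holds, so \eqref{pass} preserves the invariant. Only the first two kinds of refresh occur, each at most $\kappa_i$ times. Adding the two initial queries and using \eqref{geom} proves (ii).
\end{proof}

The extension to nonsmooth objectives is raised in the conclusion of \cite{HCT}. Algorithm~\ref{alg1} covers it without change. Each objective then receives the universal single-objective bound of \cite{Lan,Nes15}, with its own exponent.

\begin{corollary}\label{cor:holder}
Let Assumption~\ref{ass} hold. In place of smoothness, suppose that the oracle returns subgradients $f_i'$ with
\[
f_i(u)\le f_i(y)+\ip{f_i'(y)}{u-y}+B_i\|u-y\|^{1+\nu_i}\qquad(u,y\in X),
\]
where $B_i\ge0$ and $\nu_i\in[0,1]$ are unknown. Then the outer loop with Algorithm~\ref{alg1} returns an $\eps$-solution, and for every $i$ it computes $f_i'$ at most $1+O\bigl((B_iD^{1+\nu_i}/\eps)^{2/(1+3\nu_i)}\bigr)$ times.
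\end{corollary}

\begin{proof}
In Algorithm~\ref{alg1} we have $w,y\in X$ and $T\le2$. The last term of \eqref{full} is therefore replaced by
\[
T^2B_i(2\eta^{3/2}D/T)^{1+\nu_i}\le4B_iD^{1+\nu_i}\eta^{3(1+\nu_i)/2}.
\]
Put $\kappa_i=(4B_iD^{1+\nu_i}/\delta)^{2/(1+3\nu_i)}$. Then \eqref{pass} holds with $(\kappa_i\eta_i)^{(1+3\nu_i)/2}$ in place of $(\kappa_i\eta_i)^2$. The bound of $6\kappa_i$ refreshes per phase is unchanged. The sum over phases is bounded by a geometric series with ratio $(3/4)^{1/2}$.
\end{proof}

We turn to Algorithm~\ref{alg2}. By Lemma~\ref{lem:key}, a step of length $\eta$ adds an error of at most $\delta\kappa_i^2\eta^3$ to objective $i$. Keeping the sum of $1/\eta$ such errors below $\delta$ calls for $\kappa_i^2\eta^2\le1$. Surviving a single one calls only for $\kappa_i^2\eta^3\le1$. This is the origin of the cube in the definition of $H$.

\begin{proposition}\label{prop:block}
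Algorithm~\ref{alg2} terminates and has the following properties.
\begin{itemize}
\item[(i)] It makes at most $12\max\{K,2\kappa_i\}$ queries to $f_i$.
\item[(ii)] Any point it returns satisfies $\max_ih_i(x)\le6\delta$.
\item[(iii)] It does not report failure if $\#\{i:\kappa_i^2>K^3\}\le K$.
\end{itemize}
\end{proposition}

\begin{proof}
Assign to the $4K$ outermost calls consecutive intervals of length $1/K$ in $[0,4)$. Assign to the two subcalls of a call the two halves of its interval. The length of the interval of a call is then its $\eta$.

A restoration deletes exactly the moves made within its call. By induction, after Step~3 the pair $(t,x)$ arises from $(t^-,x^-)$ by moves towards values that $z$ took after Step~2, and $t\le t^-+\eta$. Suppose that the call reaches Step~5. By Step~4, the monotonicity of $\|z\|$ and \eqref{nested}, these values lie within $\sqrt\eta\,D$ of $z^-$. Lemma~\ref{lem:key} gives
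\begin{equation}\label{cube}
e_i\le\delta\kappa_i^2\eta^3\qquad(i\in I).
\end{equation}

(i) By \eqref{cube}, $d_i$ is raised from $j$ to $j+1$ only if $K2^j<\kappa_i$. Hence $K2^{d_i}\le\max\{K,2\kappa_i\}$ at all times, and the recursion is finite. If $i\in I$ for some call, then $d_i$ is constant during its subcalls, and $i$ belongs to none of their sets $I$. So the calls with $i\in I$ have disjoint intervals, each of length at least $1/\max\{K,2\kappa_i\}$. There are at most $4\max\{K,2\kappa_i\}$ of them, and each queries $f_i$ at most three times.

(ii) Consider a call of $\textsc{Block}(j)$ and an objective $i$ whose depth is $d^-\ge j$ on entry and $d^+$ on exit. We claim that the call increases $t^2h_i(x)$ by at most
\[
\delta\eta+\delta\sum_{d^-\le l<d^+}2^{-l}.
\]
If the call is restored, the increase is zero. Suppose it is not. If $d^-=j$, then either $e_i\le\delta\eta$, or $d^+=j+1$ and $e_i\le K\delta\eta=\delta2^{-j}$. If $d^->j$, the call has two subcalls, and the claim follows by induction on adding their bounds. Summing over the outermost calls gives $t^2h_i(x)\le4\delta+2\delta$. A point is returned only if $t\ge1$, which proves (ii).

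(iii) Suppose that $Q$ stays nonempty. The final value of $t$ is $4$ minus the length of the union of the intervals of all restored calls.

Among the calls restored in Step~4, take those contained in no other such call. They run at disjoint times, and each raises $\|z\|^2$ by more than $D^2$ times its length. Their lengths therefore sum to at most $1$.

If objective $i$ causes a restoration in Step~6, then \eqref{cube} gives $\kappa_i^2>K/\eta^2\ge K^3$. Moreover $d_i$ has just been raised, so this happens at most once for each pair $(i,j)$. The lengths of these calls sum to at most $\#\{i:\kappa_i^2>K^3\}\cdot\sum_{j\ge0}2^{-j}/K\le2$. Hence the final $t$ is at least $4-1-2=1$.
\end{proof}

\begin{theorem}\label{th:total}
Let Assumption~\ref{ass} hold. The outer loop, using Algorithm~\ref{alg2} with doubling, needs no Lipschitz constant and returns an $\eps$-solution. Its total number $N$ of queries satisfies both
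\[
N=O\bigl(m(1+H)\log m+S\bigr)\qquad\text{and}\qquad N=O\bigl(m+mW^{2/5}+S\bigr).
\]
\end{theorem}

\begin{proof}
In phase $s$, let $K_s$ be the least positive integer $K$ with $\#\{i:\kappa_{i,s}^2>K^3\}\le K$. Every larger $K$ has the same property. Put $K^*=\max\{K_s,\frac2m\sum_i\kappa_{i,s}\}$. By Proposition~\ref{prop:block}, a run with $K\ge K^*$ makes at most $12mK+24\sum_i\kappa_{i,s}\le24mK$ queries and solves the level problem. The last value of $K$ is thus below $2K^*$, and the phase costs at most $96mK^*$ queries. With \eqref{geom} we obtain
\begin{equation}\label{sumK}
N=O\Bigl(m+S+m\sum_sK_s\Bigr).
\end{equation}

At most $H$ objectives have $E_i\ge(H+1)^3$, and $\kappa_{i,s}^2\le48E_i$. Hence $K_s\le4(H+1)$, and $\sum_sK_s=O((1+H)\ln(2+E_{(1)}))$. Since $\ln r\le\sqrt r$, we have $\ln(2+E_{(1)})\le\ln(3m^4)+\sqrt{E_{(1)}}/m^2$. Together with $1+H\le2m$, this gives
\[
m(1+H)\ln(2+E_{(1)})\le m(1+H)\ln(3m^4)+2S .
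\]
The first bound follows.

For the second, put $W_s=(3/4)^{s/2}\sqrt{48}\,W$. The $k$th largest $\kappa_{i,s}$ is at most $W_s/k$, so at most $W_s/K^{3/2}$ indices have $\kappa_{i,s}^2>K^3$. Hence $K_s\le1+W_s^{2/5}$. The number of phases is $O(\log(2+W^2))=O(1+W^{2/5})$. So $\sum_sK_s=O(1+W^{2/5})$, and \eqref{sumK} completes the proof.
\end{proof}

\section{Lower Bounds and the Price of Unknown Constants}\label{sec:lower}

In this section the list is ordered, $L_1\ge\dots\ge L_m$, so that $E_k=E_{(k)}$. All instances have $g_i=0$. We prove the bounds for the easier task
\begin{equation}\label{relaxed}
F_i(x)\le F_i(0)+\eps\quad(i\in[m]),\qquad u_0(x)\le\eps .
\end{equation}
They therefore do not depend on the first inequality in \eqref{task} being exact. Write $x=(v,\xi)\in\R^{n-1}\times\R$.

\begin{lemma}\label{lem:embed}
Let $\varphi_1,\dots,\varphi_m\ge0$ be convex functions on $\R^{n-1}$ with a common zero $v^*$, where $\|v^*\|\le D/2$. Suppose that $\varphi_1(0)=4\eps$ and $\varphi_i(0)=0$ for $i\ge2$. Put $G=8\eps/D$ and
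\[
f_1(v,\xi)=\varphi_1(v)+G\xi,\qquad f_i(v,\xi)=\varphi_i(v)-G\xi\quad(i\ge2).
\]
Then Assumption~\ref{ass} holds. Moreover, \eqref{relaxed} implies $\varphi_1(v)\le2\eps$ and $\max_i\varphi_i(v)\le6\eps$.
\end{lemma}

\begin{proof}
If $F(v,\xi)\le F(0)$, then objectives $1$ and $2$ give $0\le\xi\le D/2$. So $(v^*,\xi)\in X$, and $F(v^*,\xi)\le F(v,\xi)$.

Passing from any $(v,\xi)$ to $(v^*,\xi+\varphi_1(v)/(2G))$ decreases every objective by at least $\varphi_1(v)/2$. Hence $u_0(v,\xi)\ge\varphi_1(v)/2$. Finally, adding the inequalities in \eqref{relaxed} for objectives $1$ and $i\ge2$ gives $\varphi_1(v)+\varphi_i(v)\le6\eps$.
\end{proof}

Our hard instances are chains of $p$ links on orthonormal vectors $w_0,\dots,w_p$. For these we put
\begin{equation}\label{anchor}
a=\frac{D}{2\sqrt{p+1}},\qquad v^*=a\sum_{r=0}^pw_r,\qquad \psi_0(v)=4\eps\Bigl(1-\frac{\ip{w_0}{v}}{a}\Bigr)^2 .
\end{equation}
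Then $\|v^*\|=D/2$ and $\psi_0(v^*)=0$. The function $\psi_0$ is $32(p+1)\eps/D^2$-smooth, and
\begin{equation}\label{start}
\psi_0(v)\le2\eps\quad\Longrightarrow\quad\ip{w_0}{v}>a/4 .
\end{equation}
We shall use that $\lfloor r\rfloor-1\ge r/3$ for real $r\ge2$.

\begin{proposition}\label{prop:lower}
The following bounds hold.
\begin{itemize}
\item[(i)] If $m\ge3$ and $E_1\ge32$, then $\Nk(\mathbf L)\ge m-1$.
\item[(ii)] If $E_k\ge2^{16}$, then $\Nk(\mathbf L)\ge k\sqrt{E_k}/768$.
\item[(iii)] If $H\ge64$, then $\Nun(\mathbf L)\ge mH/192$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Take $n=2$, $\varphi_1(v)=4\eps(1-2v/D)^2$ and $\varphi_i=0$ for $i\ge2$. By Lemma~\ref{lem:embed}, a correct output $(\hat v,\hat\xi)$ has $\hat v>0$. Suppose that some objective $j\ge2$ is never queried, and replace $f_j$ by the linear function $2\eps v/\hat v$. The output is unchanged and now violates \eqref{relaxed}.

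In the new problem, $F(v,\xi)\le F(0)$ forces $v\le0$ through objective $j$, and $\xi\ge0$ through an objective other than $1$ and $j$. Objective $1$ then forces $(v,\xi)=0$. So Assumption~\ref{ass} holds, and the method is incorrect.

\smallskip
(ii) and (iii). We use one resisting oracle with two choices of parameters:
\[
\begin{array}{llll}
\text{in (ii):}& L=L_k,& q=k,& p+1=\lfloor\sqrt{E_k}/128\rfloor;\\[2pt]
\text{in (iii):}& L=L_H,& q=m,& p+1=\lfloor H/32\rfloor .
\end{array}
\]
Put $E=LD^2/\eps$ and
\[
\psi_r(v)=\frac L{16}\ip{w_{r-1}-w_r}{v}^2\quad(1\le r\le p),\qquad
\varphi_i=\sum_{0\le r\le p:\ i\in J_r}\psi_r .
\]
Here $J_0=\{1\}$, and the sets $J_1,\dots,J_p\subseteq[q]$ are chosen below. Any sum of distinct links $\psi_r$ with $r\ge1$ is $L/2$-smooth. So is $\psi_0$, since $64(p+1)\le E$ in both cases. Thus each $\varphi_i$ is $L$-smooth, and Lemma~\ref{lem:embed} applies.

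Take $n\ge p(q+2)+3$ and fix $w_0$. Objectives outside $[q]$ have $\varphi_i=0$, so queries to them can be ignored. Divide the other queries into rounds of $\lfloor q/2\rfloor+1$ queries each. When the last query of round $r\le p$ has been posed, and before answering it, make two choices.
\begin{itemize}
\item Choose $w_r$ orthogonal to $w_0,\dots,w_{r-1}$ and to the $v$-parts of all these queries so far.
\item Let $U_r\subseteq[q]$ consist of the indices absent from the first $\lfloor q/2\rfloor$ queries of the round, so that $|U_r|\ge q/2$. In (ii), put $J_r=U_r$. In (iii), let $J_r$ consist of one index of $U_r\setminus(J_0\cup\dots\cup J_{r-1})$; such an index exists because $p<m/2$.
\end{itemize}
At a query of round $r$, every link $\psi_{r'}$ with $r'>r$ vanishes together with its gradient, whatever the later choices. The link $\psi_r$ does not occur in the objectives asked for before the last query of the round. So every answer can be computed when it is due, and it agrees with the final instance.

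In (ii), only objectives $1,\dots,k$ can be non-affine, so the instance conforms to $\mathbf L$. In (iii), only $p+1\le H$ objectives are non-affine, so the instance conforms to a permutation of $\mathbf L$.

Suppose that the method outputs $(\hat v,\hat\xi)$ before completing $p$ rounds. Make the remaining choices by the same rules, with the remaining vectors also orthogonal to $\hat v$. Then $\ip{w_p}{\hat v}=0$. If the output is correct, Lemma~\ref{lem:embed} and \eqref{start} give
\[
\sum_{r=1}^p\ip{w_{r-1}-w_r}{\hat v}>a/4 .
\]
In (ii), each link belongs to at least half of the objectives in $[k]$. By the Cauchy--Schwarz inequality,
\[
\max_i\varphi_i(\hat v)\ge\frac12\sum_{r=1}^p\psi_r(\hat v)>\frac{La^2}{512p}=\frac{E\eps}{2048\,p(p+1)}\ge8\eps .
\]
In (iii), we have $E\ge H^3\ge32^3(p+1)^3$, and so
\[
\max_i\varphi_i(\hat v)\ge\max_{r\ge1}\psi_r(\hat v)>\frac{La^2}{256p^2}=\frac{E\eps}{1024\,p^2(p+1)}\ge32\eps .
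\]
Both conclusions contradict Lemma~\ref{lem:embed}. A correct method therefore makes more than $pq/2$ queries. Finally, $p\ge\sqrt{E_k}/384$ in (ii) and $p\ge H/96$ in (iii).
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
There are absolute constants $c_0,C_0>0$ such that, for all $m\ge2$, $D>0$, $\eps>0$ and every list $\mathbf L$ with $\max_iE_i\ge2^{16}$,
\begin{align}
c_0\,(m+W)&\le\Nk(\mathbf L)\le C_0\,(m+S),\label{mainK}\\
c_0\,(mH+W)&\le\Nun(\mathbf L)\le C_0\,(mH\log m+S).\label{mainU}
\end{align}
In each line the two bounds differ by a factor $O(\log m)$. Moreover, with the supremum taken over these lists,
\begin{equation}\label{price}
c_0\,m^{2/5}\le\sup_{\mathbf L}\frac{\Nun(\mathbf L)}{\Nk(\mathbf L)}\le C_0\,m^{2/5}.
\end{equation}
\end{theorem}

\begin{proof}
Here $H\ge1$, so the upper bounds in \eqref{mainK} and \eqref{mainU} follow from Theorems~\ref{th:grad}(ii) and~\ref{th:total}.

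Proposition~\ref{prop:lower}(i) gives $\Nk=\Omega(m)$; for $m=2$, use part (ii) with $k=1$. Let $k$ attain the maximum in the definition of $W$. Either $E_k\ge2^{16}$ and part (ii) gives $\Nk=\Omega(W)$, or $W\le256m$. This proves \eqref{mainK}. Next, $\Nun\ge\Nk$. Either $H\ge64$ and part (iii) applies, or $mH\le64m$. This proves \eqref{mainU}. The factor $O(\log m)$ follows from $S\le(1+\ln m)W$.

For the upper bound in \eqref{price}, note that
\[
mW^{2/5}=m^{2/5}\cdot m^{3/5}W^{2/5}\le m^{2/5}(m+W),\qquad S=O(m^{2/5}W).
\]
The second estimate of Theorem~\ref{th:total} thus gives $\Nun=O(m^{2/5}(m+W))=O(m^{2/5}\Nk)$.

For the lower bound, put $k=\lceil m^{2/5}\rceil$. The ratio is always at least $1$, so we may assume $k\ge64$. Choose the constants so that
\begin{equation}\label{profile}
E_1=\dots=E_k=k^3,\qquad E_{k+1}=\dots=E_m=1 .
\end{equation}
Then $H=k$ and $S\le k^{5/2}+m=O(m)$. Hence $\Nk=O(m)$, while $\Nun=\Omega(m^{7/5})$.
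\end{proof}

It is natural to try to locate the curved objectives by random probing. Our last result shows that this does not remove the term $mH$, even if the queries may be arbitrarily far from the starting point.

\begin{theorem}\label{th:rand}
Suppose that $L_m>0$ and $H\ge256$. In all sufficiently large dimensions the following holds. Let a randomized method make at most $N$ queries. Suppose it attains \eqref{relaxed} with probability at least $1/2$ on every problem that satisfies Assumption~\ref{ass} and conforms to a permutation of $\mathbf L$. Then $N\ge mH/12288$.
\end{theorem}

\begin{proof}
\emph{The instance.} Put $p+1=\lfloor H/128\rfloor$ and use \eqref{anchor}. Let
\[
\beta=\frac a{8p},\qquad \omega=\frac{20\sqrt2\,\eps}{\beta},\qquad \gamma=\min\Bigl\{\frac{L_m}2,\frac\omega D\Bigr\},\qquad b(v)=\frac\gamma2\max\{\|v\|-D,0\}^2 .
\]
The function $b$ is convex and $\gamma$-smooth. For $1\le r\le p$, define
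\[
l_r(v)=20\eps\Bigl(\frac{\ip{w_{r-1}-w_r}{v}}{\beta}-\frac12\Bigr),\qquad
\psi_r(v)=\max_{0\le\lambda\le1}\bigl[(1-\lambda)b(v)+\lambda l_r(v)-4\eps\lambda^2\bigr].
\]
Then $\psi_r$ is convex and $\psi_r\ge\max\{b,l_r-4\eps\}$. The maximizer $\lambda$ is the projection of $(l_r-b)/(8\eps)$ onto $[0,1]$, and $\nabla\psi_r=(1-\lambda)\nabla b+\lambda\nabla l_r$. In particular, $\psi_r$ and $b$ have the same value and gradient wherever $l_r\le b$.

Note that $\|\nabla l_r\|=\omega$. At a point with $l_r\ge b$, the number $\rho=\|\nabla b(v)\|$ satisfies
\[
\rho^2=2\gamma b(v)\le2\gamma\omega\|v\|\le2\omega(\rho+\gamma D)\le2\omega(\rho+\omega).
\]
So $\rho\le3\omega$ and $\|v\|\le4\omega/\gamma$ at such points. There the local Lipschitz constant of $\nabla\psi_r$ is at most
\[
\gamma+\frac{\|\nabla l_r-\nabla b\|^2}{8\eps}\le\gamma+\frac{2\omega^2}{\eps}=\gamma+\frac{409600\,p^2(p+1)\eps}{D^2}\le L_H .
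\]
Elsewhere it is at most $\gamma$. Hence $\psi_r$ is $L_H$-smooth, and so is $\psi_0$.

Draw a uniformly random orthonormal system $w_0,\dots,w_p$. Independently, draw a uniformly random sequence of distinct indices $\pi_1,\dots,\pi_p$ from $\{2,\dots,m\}$. Put $\varphi_1=\psi_0$, $\varphi_{\pi_r}=\psi_r$, and $\varphi_i=b$ for all other $i$. Lemma~\ref{lem:embed} applies, and the instance conforms to a permutation of $\mathbf L$.

Let $\Lambda=\max\{4\omega/\gamma,\,D+\sqrt{12\eps/\gamma}\}$, which does not depend on $n$. A correct output has $b(\hat v)\le6\eps$, and so $\|\hat v\|\le\Lambda$. It also has $l_r(\hat v)\le10\eps$, that is, $\ip{w_{r-1}-w_r}{\hat v}\le\beta$, for every $r$. By \eqref{start}, a correct output therefore satisfies
\begin{equation}\label{need}
\|\hat v\|\le\Lambda\qquad\text{and}\qquad\ip{w_p}{\hat v}>a/4-p\beta=a/8 .
\end{equation}

\emph{A simulated run.} Assume $N\le pm/32$, and fix the random seed of the method. Run it against the following simulated oracle, which keeps a counter $r$, initially $0$. On a query to objective $i$, the counter is first increased by one if $r<p$ and $i=\pi_{r+1}$. The answer is then the true one if $i\in\{1,\pi_1,\dots,\pi_r\}$. Otherwise it is computed as if $\varphi_i=b$. If the answers fit no instance, the method is continued arbitrarily within its $N$ queries.

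Given $\pi$, the simulated run up to the query that raises the counter above $r$ depends only on $w_0,\dots,w_r$. Given these vectors, each $w_j$ with $j>r$ is uniform on the unit sphere of a subspace of dimension at least $n-1-p$. Call the run \emph{regular} if every query point or output with $\|v\|\le\Lambda$, produced while the counter equals $r$, satisfies
\[
|\ip{w_j}{v}|\le\beta/4\qquad\text{for all }j>r .
\]
By Chebyshev's inequality and a union bound, the run is irregular with probability at most
\[
\frac{16(N+1)p\Lambda^2}{\beta^2(n-1-p)} .
\]
This is below $1/10$ for all large $n$.

In a regular run all answers are true. Indeed, a false answer could only concern an index $\pi_j$ with $j\ge r+2$, where $r$ is the counter before the query. For such $j$ we have $l_j(v)\le0\le b(v)$ if $\|v\|\le\Lambda$, and $l_j(v)<b(v)$ if $\|v\|>\Lambda$. So a regular simulated run coincides with the real run. By \eqref{need} and $\beta/4<a/8$, its output is correct only if the counter reaches $p$.

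\emph{Progress of the counter.} Let stage $r$ consist of the queries posed while the counter equals $r$. Condition on all the $w_j$ and on $\pi_1,\dots,\pi_r$. This fixes the earlier stages. It also fixes the sequence of indices tried in stage $r$ until $\pi_{r+1}$ is hit. The index $\pi_{r+1}$ is still uniform on $m-1-r\ge m/2$ values. Hence stage $r$ is completed within $m/8$ queries with probability at most $1/4$. Call such a stage \emph{short}.

The expected number of short stages is at most $p/4$. Since $N\le pm/32$, the counter reaches $p$ only if more than $3p/4$ stages are short. By Markov's inequality this has probability at most $1/3$.

For every seed, the success probability over the random instance is thus at most $1/3+1/10<1/2$. So on some fixed instance the method succeeds with probability below $1/2$, a contradiction. Hence $N>pm/32\ge mH/12288$.
\end{proof}

For the constants \eqref{profile} and large $m$, a deterministic method that knows which objective has which constant needs $O(m)$ queries. Without this information, even a randomized method needs $\Omega(m^{7/5})$.

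\section{Conclusion}\label{sec:concl}

For convex problems satisfying Assumption~\ref{ass}, backtracking can be organized so that the number of gradients of each objective depends only on its own unknown constant. The cost of not knowing the constants appears when function values are counted as well. In the worst case, an objective must be inspected $\Omega(H)$ times on average, even if almost all objectives are nearly linear. A test that tolerates moderate failures attains the resulting lower bound within a factor $O(\log m)$. For deterministic methods, the worst-case price of unknown constants is $\Theta(m^{2/5})$.

These results concern oracle complexity. The methods take $D$ and $\eps$ as inputs, and each cut requires a projection onto a set whose description grows during a run. We have not studied their running time in practice. It remains open to close the factor $\log m$ in \eqref{mainK} and \eqref{mainU}, and to determine the randomized complexity for a general list of constants.

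\end{document}
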